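\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbf{P}\left[#1\right]}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\core}{\operatorname{core}}

\begin{document}

\title{Exact Resparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give randomized rules $S$ for selecting rows of a matrix that satisfy $S(S(A)\cup B)=S(A\cup B)$ for all $A$ and $B$, so that resparsifying in any order returns exactly the offline selection.
For each fixed $A$, with high probability a $(1+\epsilon)$-spectral approximation can be computed from $S(A)$ and the random seed, whose length we do not count.
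For weighted graphs on $d$ vertices we keep $\Oh(\min\{\epsilon^{-2}d\log^2 d,\ \epsilon^{-2}d\log d+d\log^6 d\})$ edges, and for arbitrary matrices with $d$ columns we keep $\Oh(\epsilon^{-2}d\log d+d^2\log^2 d)$ rows.
Any such rule, storing only rows and the seed, needs $\Omega(\epsilon^{-2}d\log d)$ of them when $\epsilon\le 1/10$.
The bound for graphs is therefore optimal for $\epsilon\le\log^{-5/2}d$.
\end{abstract}

\section{Introduction}

A $(1+\epsilon)$-spectral approximation of a matrix $\bv{A}$ with $d$ columns is a matrix $\tilde{\bv{A}}$ with
\[
(1-\epsilon)\bv{A}^\top\bv{A}\preceq\tilde{\bv{A}}^\top\tilde{\bv{A}}\preceq(1+\epsilon)\bv{A}^\top\bv{A}.
\]
Leverage score sampling gives one made of $\Oh(\epsilon^{-2}d\log d)$ rescaled rows of $\bv{A}$ \cite{SS}, and $\Oh(\epsilon^{-2}d)$ rows are enough if they are chosen with more care \cite{BSS}.
When the rows arrive in a stream, one can follow Kelner and Levin \cite{KL} and sparsify again whenever memory fills up.
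Pachocki \cite{Pac}, and then Kyng, Pachocki, Peng and Sachdeva \cite{KPPS}, proved that this \emph{resparsification} has the same guarantee as offline sampling.

The analysis in \cite{Pac} uses an idealized game whose final position does not depend on the order of the moves.
That game knows the leverage scores of the whole input.
The algorithm does not, and the rows it holds depend on the order in which they came.
We ask whether an algorithm can have the order independence of the game.
Writing $S(A)$ for the rows kept from a set $A$, we want
\begin{equation}\label{eq:exact}
S(S(A)\cup B)=S(A\cup B)\qquad\text{for all $A$, $B$ and every outcome of the coins.}
\end{equation}
Under such a rule, errors cannot accumulate, repeated rows are ignored, and sparsifiers of overlapping inputs can be merged.
The difficulty is that the sampling probabilities must be computable from the sample, with no error, and must never increase when rows are added.
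Leverage scores fail the first requirement, and their usual estimates fail the second.

The main result of this note is that \eqref{eq:exact} can be achieved.
For graphs we keep $\Oh(\epsilon^{-2}d\log^2d)$ edges by a rule based on shortest paths, or $\Oh(\epsilon^{-2}d\log d+d\log^6d)$ edges by a rule based on linear programming.
The second rule keeps $\Oh(\epsilon^{-2}d\log d+d^2\log^2d)$ rows of an arbitrary matrix.
These bounds hold for inputs fixed independently of the coins, and do not depend on the number of rows or on their weights.
We also show that a rule satisfying \eqref{eq:exact}, with no memory other than its rows and coins, must keep $\Omega(\epsilon^{-2}d\log d)$ edges when $\epsilon\le1/10$.
So for graphs and $\epsilon\le\log^{-5/2}d$, the size in \cite{Pac} is the right one, and the size in \cite{BSS} is unattainable.
A gap of $\log d$ remains for graphs at constant $\epsilon$, and a gap of up to $d\log d$ for general matrices.

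We know of no earlier spectral sparsifier satisfying \eqref{eq:exact}.
The states of recent streaming and online algorithms \cite{CWXZ,GKPZZ} depend on the order of the input.
Linear sketches \cite{AGM,KLMMS} do not, but they store combinations of rows and count a repeated row twice.
Identity \eqref{eq:exact} is Plott's \emph{path independence} \cite{Plott}.
It holds for minimum spanning forests, and for bottom-$k$ and priority samples \cite{CK,DLT}, which answer our question for $d=1$.

Several of our tools come from earlier work.
Lyons, Pemantle and Peres \cite{LPP} bounded distances under exponential edge lengths from below by effective resistances.
Frieze and Pegden \cite{FP} counted the edges on shortest paths in a class of dense graphs with such lengths.
Kapralov and Panigrahy \cite{KP} and Koutis \cite{Kou} built sparsifiers from distances.
Lemma~\ref{lem:local} adapts the localization of electrical flows \cite{SRS,GNS}, and our lower bound uses a discrete form of the likelihood formula for Poisson hulls \cite{LM}.

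\section{Preliminaries}

Throughout, $d\ge2$, $\epsilon\in(0,\frac12)$, and $\log$ has base $2$.
Rows are nonzero vectors $\bv{a}_i\in\mathbb{R}^d$ with labels $i$ from a countable set.
Different labels may carry equal vectors.
An input is a finite set $A$ of rows, and we write
\[
\bv{M}=\bv{A}^\top\bv{A}=\sum_{i\in A}\bv{a}_i\bv{a}_i^\top,\qquad \tau_i=\bv{a}_i^\top\bv{M}^+\bv{a}_i .
\]
The leverage scores $\tau_i$ sum to at most $d$.
The input is a \emph{graph} if every row is an edge $\sqrt{w_i}(\bv{e}_u-\bv{e}_v)$ with $w_i>0$; parallel edges are allowed.
``With high probability'' (whp) means with probability at least $1-d^{-\gamma}$, where $\gamma$ is any fixed constant and other constants may depend on it.

We rely on two known results.
The first is due to Tropp \cite{Tropp}.
The second is the estimate behind Bourgain's embedding \cite{Bou,LLR}.

\begin{theorem}[Matrix Chernoff]\label{thm:chernoff}
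Let $\bv{X}$ be a finite sum of independent positive semidefinite matrices of dimension at most $d$, each of norm at most $R$, with $\E\bv{X}=\bv{I}$.
For $\delta\in(0,1)$,
\[
\prob{\norm{\bv{X}-\bv{I}}>\delta}\le 2d\exp\left(-\frac{\delta^2}{3R}\right).
\]
\end{theorem}

Since a Poisson variable is a limit of binomial ones, this also applies to sums of fixed matrices of norm at most $R$ taken with independent Poisson multiplicities.

\begin{theorem}[Bourgain]\label{thm:bourgain}
Consider a metric on at most $d$ points.
For $1\le j\le\lfloor\log d\rfloor+1$, let $T_j$ contain each point independently with probability $2^{-j}$.
Then for all points $u,v$,
\[
\dist(u,v)\le\Oh(1)\cdot\sum_j\E\,|\dist(u,T_j)-\dist(v,T_j)|,
\]
where the difference is taken to be $0$ if $T_j$ is empty.
\end{theorem}

\section{The Game}

A \emph{scheme} consists of a random seed, a selection rule and a decoder.
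Given the seed, the rule assigns a subset $S(A)\subseteq A$ to every input $A$.
The decoder outputs a matrix $\tilde{\bv{A}}$ from the seed and $S(A)$ alone.
In particular, the selected rows are stored as they arrived, without added weights or counters.
The seed may hold independent random variables for every label, and does not count towards the size.

The seed is shown to an adversary, who fixes an input $A$ and then builds \emph{piles} of rows by repeating the following move:
\begin{enumerate}
\item Choose a set $B\subseteq A$ and any existing piles $P_1,\ldots,P_j$, where $j\ge0$.
\item Create the pile $S(P_1\cup\dots\cup P_j\cup B)$. It \emph{covers} $B$ and all rows covered by $P_1,\ldots,P_j$.
\end{enumerate}
Piles and rows may be reused.
The adversary wins by creating a pile that covers $A$ and differs from $S(A)$.

We call a scheme \emph{exact} if no adversary can win for any seed.
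This is equivalent to \eqref{eq:exact}.
Indeed, a failure of \eqref{eq:exact} is a win in two moves, while under \eqref{eq:exact} induction shows that every pile is $S$ of the set it covers.

\begin{theorem}\label{thm:main}
There are exact schemes with the following guarantees for every input $A$ fixed independently of the seed.
The output consists of rescaled rows of $S(A)$, and whp it is a $(1+\epsilon)$-spectral approximation of $\bv{A}$.
Both whp and in expectation, $|S(A)|$ is
\begin{enumerate}
\item[(a)] $\Oh(\epsilon^{-2}d\log^2d)$, for graphs;
\item[(b)] $\Oh(\epsilon^{-2}d\log d+d\log^6d)$, for graphs;
\item[(c)] $\Oh(\epsilon^{-2}d\log d+d^2\log^2d)$, for arbitrary rows.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large and $\epsilon\le1/10$.
There is a set $U$ of unit-weight edges on $d$ vertices with the following property.
If an exact scheme outputs a $(1+\epsilon)$-spectral approximation with probability at least $2/3$ on each $A\subseteq U$, then $\E|S(A)|=\Omega(\epsilon^{-2}d\log d)$ for some $A\subseteq U$.
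The set $U$ has no parallel edges if $\lceil6\epsilon^{-2}\ln d\rceil\le d/2$.
\end{theorem}

\section{The Scheme}

We obtain sampling probabilities from a convex set that shrinks as rows arrive and is determined by a few of them.
Suppose each row has a \emph{penalty} $\psi_i:\mathbb{R}^d\to[0,\infty]$ that is convex, lower semicontinuous, and zero on the slab $|\bv{a}_i^\top\bv{x}|\le\theta_i$, where $\theta_i>0$.
Define
\begin{gather*}
K(A)=\Big\{\bv{x}:\sum_{i\in A}\psi_i(\bv{x})\le1\Big\},\qquad
\omega_A(\bv{b})=\sup_{\bv{x}\in K(A)}|\bv{b}^\top\bv{x}|,\\
\core(A)=\{i\in A:\theta_i\le\omega_A(\bv{a}_i)\}.
\end{gather*}

\begin{lemma}\label{lem:core}
If $\core(A)\subseteq B\subseteq A$, then $K(B)=K(A)$.
\end{lemma}
\begin{proof}
Both sets are closed and convex, and $\bv{0}\in K(A)\subseteq K(B)$.
Take $\bv{x}\in K(B)$, and let $t$ be the largest number in $[0,1]$ with $t\bv{x}\in K(A)$.
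For $i\in A\setminus B$ we have $|\bv{a}_i^\top(t\bv{x})|\le\omega_A(\bv{a}_i)<\theta_i$.
If $t<1$, the penalties of these finitely many rows still vanish at $t'\bv{x}$ for some $t'\in(t,1]$.
As $t'\bv{x}\in K(B)$, this gives $t'\bv{x}\in K(A)$, a contradiction.
\end{proof}

Give each row an independent Poisson process of rate $k$ on $(0,\infty)$, where $k$ is a positive integer.
We call its points the \emph{marks} of the row, and write $\xi_i$ for the smallest mark of row $i$.
We use the marks to define penalties, and \emph{scores} $\sigma_A(i)$ for $i\in A$, in one of two ways.

\paragraph{Distance scores.}
These are for graphs, and use $k=1$.
An edge $i=uv$ gets length $\ell_i=\xi_i/w_i$.
Its penalty is $0$ if $|x_u-x_v|\le\ell_i$ and $\infty$ otherwise, and $\theta_i=\sqrt{w_i}\,\ell_i$.
Then $K(A)$ consists of the $1$-Lipschitz functions for the shortest path metric $\dist_A$, so $\omega_A(\bv{a}_i)=\sqrt{w_i}\dist_A(u,v)$.
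We set
\[
\sigma_A(i)=w_i\dist_A(u,v).
\]

\paragraph{Width scores.}
These are for arbitrary rows. We set $\theta_i=\sqrt{\xi_i}$ and
\[
\psi_i(\bv{x})=\frac1k\sum_{\text{marks $\xi$ of $i$}}\left(\frac{|\bv{a}_i^\top\bv{x}|}{\sqrt\xi}-1\right)_+,
\qquad \sigma_A(i)=\omega_A(\bv{a}_i)^2 .
\]

\medskip
In both cases the following facts are immediate. In the last two, the factor $1/k$ in $\psi_i$ is held fixed.
\begin{enumerate}
\item[(F1)] The score $\sigma_A(i)$ depends only on $\bv{a}_i$ and $K(A)$, and $\core(A)=\{i\in A:\xi_i\le\sigma_A(i)\}$.
\item[(F2)] Adding rows or marks does not increase any score.
\item[(F3)] Multiplying all marks by $t>0$ multiplies all scores by $t$.
\end{enumerate}

We can now state the scheme.
For a large constant $C$, set $c=C\epsilon^{-2}\log d$ and $r=\lceil C\log(d/\epsilon)\rceil$.
The seed holds $r$ independent copies of the marks, and an independent uniform number $\rho_i\in(0,1)$ for each label.
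Let $\bar\sigma_A(i)$ be the average of the $r$ scores of row $i$, and let
\[
p_A(i)=\min\{1,c\,\bar\sigma_A(i)\}.
\]
Row $i\in A$ is \emph{sampled} if $\rho_i\le p_A(i)$.
The set $S(A)$ consists of the sampled rows and the $r$ cores.
By Lemma~\ref{lem:core} and (F1), $p_{S(A)}(i)=p_A(i)$ for $i\in S(A)$.
The decoder can therefore identify the sampled rows, and it outputs $\bv{a}_i/\sqrt{p_A(i)}$ for each of them.

\begin{lemma}\label{lem:over}
For either kind of score and each $i\in A$, we have $\prob{\sigma_A(i)\ge\tau_i/8}\ge3/4$.
\end{lemma}
\begin{proof}
For distance scores, let $i=uv$ and $R=\tau_i/w_i$.
The vector $\bv{x}=\frac14\bv{M}^+(\bv{e}_u-\bv{e}_v)$ has $x_u-x_v=R/4$ and $\bv{x}^\top\bv{M}\bv{x}=R/16$.
Let $\Delta_j$ be the absolute difference of $\bv{x}$ across edge $j$, and put $F=\sum_{j\in A}(\Delta_j-\ell_j)_+$.
Every path from $u$ to $v$ has length at least $R/4-F$.
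The density of $\ell_j$ is at most $w_j$, so $\E F\le\sum_jw_j\Delta_j^2/2=R/32$.
By Markov's inequality, $F\le R/8$ with probability at least $3/4$.

For width scores, $\int_0^{t^2}(t/\sqrt\xi-1)\,d\xi=t^2$ for $t\ge0$, and so $\E\sum_{j\in A}\psi_j(\bv{x})=\bv{x}^\top\bv{M}\bv{x}$ for every $\bv{x}$.
This equals $1/4$ at $\bv{x}=\bv{M}^+\bv{a}_i/(2\sqrt{\tau_i})$.
With probability at least $3/4$ this point lies in $K(A)$, and then $\sigma_A(i)\ge\tau_i/4$.
\end{proof}

\section{Bounding the Total Score}

In this section we fix $A$, work with one copy of the marks, and drop the subscript $A$.

\begin{lemma}\label{lem:dist}
Distance scores satisfy $\E\sum_i\sigma(i)=\Oh(d\log d)$.
\end{lemma}
\begin{proof}
Treating components separately, we may assume that the graph is connected.
Fix a nonempty set $T$ of vertices, and let $B_t=\{v:\dist(v,T)\le t\}$.
The length $\ell_i$ is exponential with rate $w_i$.
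By memorylessness, $B_t$ is a Markov chain that gains one vertex at a time, at a rate equal to the weight $w(\partial B_t)$ of its edge boundary.
Each holding time contributes $1$ in expectation to $\int w(\partial B_t)\,dt$.
An edge $uv$ stays in the boundary for time $|\dist(u,T)-\dist(v,T)|$, so
\[
\E\sum_{i=uv}w_i\,|\dist(u,T)-\dist(v,T)|=\E\int_0^\infty w(\partial B_t)\,dt=d-|T|.
\]
The $\Oh(\log d)$ sets in Theorem~\ref{thm:bourgain} are independent of the lengths.
Summing this identity over them proves the lemma.
\end{proof}

Width scores avoid the extra logarithm when $k$ is large enough.
For graphs, we will need a version of the localization of electrical flows for a pair of graphs.
For $G=H$, a bound of $\Oh(\log^2d)$ is due to Schild, Rao and Srivastava \cite{SRS}, and $\Oh(\log d)$ to Gurel-Gurevich, Nachmias and Sachdeva \cite{GNS}.
We adapt the heat kernel and entropy method of the latter.

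\begin{lemma}\label{lem:local}
Let $G$ and $H$ be graphs on $d$ vertices with Laplacians $\bv{L}_G\preceq\beta\bv{L}_H$.
The matrix with entries $|\bv{a}_i^\top\bv{L}_H^+\bv{a}_j|$, indexed by the edges of $G$, has norm at most $4\beta\ln(2d)$.
\end{lemma}
\begin{proof}
Every edge of $G$ lies within a component of $H$, and the matrix is block diagonal accordingly.
So assume that $H$ is connected.
It suffices to bound the quadratic form at a unit vector $\bv{z}\ge\bv{0}$.
Define a probability measure on the vertices by
\[
\mu_v=\frac1{2d}+\frac14\sum_{i\ni v}z_i^2,
\]
and let $\bv{D}=\operatorname{diag}(\mu)$.
The matrix $\bv{F}_t=\exp(-t\bv{D}^{-1}\bv{L}_H)\bv{D}^{-1}$ is symmetric, and $\bv{F}_{2t}=\bv{F}_t\bv{D}\bv{F}_t$.
Its columns $\bv{f}_t^v$ are probability densities with respect to $\mu$, positive for $t>0$.
The $\bv{a}_i$ are orthogonal to constants, so diagonalizing $\bv{D}^{-1/2}\bv{L}_H\bv{D}^{-1/2}$ gives
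\[
\bv{a}_i^\top\bv{L}_H^+\bv{a}_j=\int_0^\infty\bv{a}_i^\top\bv{F}_t\bv{a}_j\,dt
=2\sum_v\mu_v\int_0^\infty(\bv{a}_i^\top\bv{f}_t^v)(\bv{a}_j^\top\bv{f}_t^v)\,dt.
\]
The quadratic form is thus at most $2\sum_v\mu_v\int_0^\infty\big(\sum_iz_i|\bv{a}_i^\top\bv{f}_t^v|\big)^2dt$.

Let $\bv{f}$ be a density and $\bv{g}$ its entrywise square root.
For an edge $i=uu'$ we have $\bv{a}_i^\top\bv{f}=(\bv{a}_i^\top\bv{g})(g_u+g_{u'})$.
By Cauchy--Schwarz,
\[
\Big(\sum_iz_i|\bv{a}_i^\top\bv{f}|\Big)^2\le\bv{g}^\top\bv{L}_G\bv{g}\cdot\sum_{i=uu'}2z_i^2(f_u+f_{u'})\le8\beta\,\bv{g}^\top\bv{L}_H\bv{g}.
\]
Along $\bv{f}=\bv{f}_t^v$, the inequality $(a-b)(\ln a-\ln b)\ge4(\sqrt a-\sqrt b)^2$ gives
\[
-\frac{d}{dt}\sum_u\mu_uf_u\ln f_u=(\ln\bv{f})^\top\bv{L}_H\bv{f}\ge4\,\bv{g}^\top\bv{L}_H\bv{g}.
\]
The entropy being differentiated is nonnegative and starts at $\ln(1/\mu_v)\le\ln(2d)$.
Hence $\int_0^\infty\bv{g}^\top\bv{L}_H\bv{g}\,dt\le\frac14\ln(2d)$ for every $v$, and the lemma follows.
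\end{proof}

\begin{lemma}\label{lem:width}
Width scores satisfy $\E\sum_i\sigma(i)=\Oh(d)$ if $k\ge d\log d$.
For graphs, $k\ge\log^5d$ suffices.
\end{lemma}
\begin{proof}
Restrict to the span of the rows and change coordinates so that $\bv{M}=\bv{I}$.
This preserves the scores, and now $\tau_i=\norm{\bv{a}_i}^2$.
Suppose that $\bv{b}=\sum_\xi g_\xi\bv{a}_{i(\xi)}$, where the sum is over finitely many marks and $i(\xi)$ is the row of $\xi$.
Since $|t|\le\sqrt\xi\,\big(1+(|t|/\sqrt\xi-1)_+\big)$, the definition of $K(A)$ gives
\begin{equation}\label{eq:dual}
\omega(\bv{b})\le\sum_\xi|g_\xi|\sqrt\xi+k\max_\xi|g_\xi|\sqrt\xi .
\end{equation}
Color the marks red and blue at random, obtaining two independent processes of rate $h=k/2$.
We will represent $\bv{b}$ approximately with blue marks and correct the error with red ones.

\emph{The red marks.}
Given $L>0$, call a red mark of row $i$ \emph{short} if it is at most $t_i=L\tau_i/h$.
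For each short mark $j$, of row $i$, let $\tilde{\bv{a}}_j=\bv{a}_i/\sqrt{L\tau_i}$, and put $\tilde{\bv{M}}=\sum_j\tilde{\bv{a}}_j\tilde{\bv{a}}_j^\top$.
Then $\norm{\tilde{\bv{a}}_j}^2=1/L$ and $\E\tilde{\bv{M}}=\bv{I}$.
By Theorem~\ref{thm:chernoff}, the condition
\[
\tfrac12\bv{I}\preceq\tilde{\bv{M}}\preceq2\bv{I}
\]
fails with probability at most $2de^{-L/12}$.
From now on, let $L$ be the first of the numbers $2^j\cdot24\ln(2d)$, $j\ge0$, for which it holds.
The failure probabilities decay doubly exponentially in $j$, so $\E L^2=\Oh(\log^2d)$.
The number of short marks is $L\operatorname{tr}\tilde{\bv{M}}\le2dL$.
We condition on the red marks, and write $\E'$ for expectation over the blue ones.

\emph{The representation.}
Fix a unit vector $\bv{b}$, and let $y_i=\bv{a}_i^\top\bv{b}$ and $q_i=y_i^2+t_i$.
Then $\bv{b}=\sum_iy_i\bv{a}_i$ and $\sum_iy_i^2=1$.
The number $N_i$ of blue marks of row $i$ in $(0,q_i]$ is Poisson with mean $hq_i$.
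Give each of these marks the coefficient $g_\xi=y_i/(hq_i)$, so that $|g_\xi|\sqrt\xi\le|y_i|/(h\sqrt{q_i})\le1/h$.
The part of $\bv{b}$ still to be represented is
\[
\bv{z}=\sum_i\zeta_i\bv{a}_i,\qquad \zeta_i=y_i\Big(1-\frac{N_i}{hq_i}\Big).
\]
Give each short mark $j$, of row $i$, the coefficient $\bv{a}_i^\top\tilde{\bv{M}}^{-1}\bv{z}/(L\tau_i)$.
Together these marks contribute $\sum_j\tilde{\bv{a}}_j\tilde{\bv{a}}_j^\top\tilde{\bv{M}}^{-1}\bv{z}=\bv{z}$.
For mark $j$ we have $|g_\xi|\sqrt\xi\le|W_j|/h$, where $W_j=\sqrt h\,\tilde{\bv{a}}_j^\top\tilde{\bv{M}}^{-1}\bv{z}$.
Now \eqref{eq:dual} gives
\begin{equation}\label{eq:three}
\omega(\bv{b})\le2+Y+2\max_j|W_j|+\frac1h\sum_j|W_j|,\qquad Y=\sum_i\frac{N_i|y_i|}{h\sqrt{q_i}}.
\end{equation}
The variable $Y$ has variance $1/h\le2$ and mean $\sum_i|y_i|\sqrt{q_i}\le1+\sum_i|y_i|\sqrt{t_i}$.

\emph{The maximum.}
Fix $j$, and let $\beta_i=\sqrt h\,\tilde{\bv{a}}_j^\top\tilde{\bv{M}}^{-1}\bv{a}_i$.
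Then $\sum_i\beta_i^2\le4h/L$ and $|\beta_i|\le2\sqrt{h\tau_i/L}$.
We can write $W_j=\sum_i\alpha_i(hq_i-N_i)$ with $\alpha_i=\beta_iy_i/(hq_i)$.
From $q_i\ge2|y_i|\sqrt{t_i}$ and $q_i\ge y_i^2$ we get
\[
|\alpha_i|\le\frac1L,\qquad\sum_ihq_i\alpha_i^2\le\frac4L.
\]
The Poisson moment generating function, with $e^x-1-x\le x^2$ for $|x|\le1$, now gives $\E'e^{\pm LW_j}\le e^{4L}$.
So $\max_j|W_j|\ge t$ has conditional probability at most $4dLe^{-L(t-4)}\le e^{-L(t-5)}$.
It follows that $\E'\max_jW_j^2=\Oh(1)$.

\emph{Arbitrary rows.}
By Cauchy--Schwarz, $\sum_i|y_i|\sqrt{t_i}\le\sqrt{dL/h}$.
The last term of the bound \eqref{eq:three} is at most $(2dL/h)\max_j|W_j|$.
Hence $\E'\omega(\bv{b})^2=\Oh(1+(dL/h)^2)$.
For $k\ge d\log d$, averaging over the red marks gives $\E\,\omega(\bv{b})^2=\Oh(1)$.
Taking $\bv{b}=\bv{a}_l/\sqrt{\tau_l}$ shows that $\E\sigma(l)=\Oh(\tau_l)$ for each row $l$, which proves the first claim.

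\emph{Graphs.}
Let $\bv{P}$ and $\bv{Q}$ be the matrices with entries $P_{il}=|\bv{a}_i^\top\bv{a}_l|$ and $Q_{ij}=|\bv{a}_i^\top\tilde{\bv{M}}^{-1}\tilde{\bv{a}}_j|$.
We apply Lemma~\ref{lem:local} in the original coordinates.
Taking $G=H=A$ gives $\norm{\bv{P}}=\Oh(\log d)$.
Taking $H=\{\tilde{\bv{a}}_j\}$, $G=A\cup H$ and $\beta=3$ gives $\norm{\bv{Q}}=\Oh(\log d)$, since $\bv{Q}$ is a submatrix of the matrix in that lemma.

Let $\bv{s}=h^{-1/2}\bv{Q}\bv{1}$, so that $\norm{\bv{s}}^2\le2dL\norm{\bv{Q}}^2/h$.
The last term of the bound \eqref{eq:three} is at most $\sum_i|\zeta_i|s_i$.
The $\zeta_i$ are independent, with $\E'|\zeta_i|\le2|y_i|$ and $\E'\zeta_i^2=y_i^2/(hq_i)\le y_i^2/(L\tau_i)$.
Therefore
\[
\E'\omega(\bv{b})^2=\Oh\bigg(1+\Big(\sum_i|y_i|\sqrt{t_i}\Big)^2+\Big(\sum_i|y_i|s_i\Big)^2+\sum_i\frac{y_i^2s_i^2}{\tau_i}\bigg).
\]
Apply this to $\bv{b}=\bv{a}_l/\sqrt{\tau_l}$, for which $\sqrt{\tau_l}\,|y_i|=P_{il}$.
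Multiply by $\tau_l$ and sum over $l$, using $\sum_lP_{il}^2=\tau_i$.
We obtain
\[
\E'\sum_l\sigma(l)=\Oh\Big(d+\norm{\bv{P}}^2\sum_it_i+\norm{\bv{P}}^2\norm{\bv{s}}^2+\norm{\bv{s}}^2\Big)
=\Oh\Big(d+\frac{dL\log^4d}{h}\Big).
\]
Since $\E L=\Oh(\log d)$, this has expectation $\Oh(d)$ when $k\ge\log^5d$.
\end{proof}

\section{The Proof}

For part (a) of Theorem~\ref{thm:main} we use distance scores.
For (b) and (c) we use width scores, with $k=\lceil\log^5d\rceil$ and $k=\lceil d\log d\rceil$ respectively.
Let $m\ge d$ be the resulting bound on $\E\sum_i\sigma_A(i)$.
By Lemmas~\ref{lem:dist} and~\ref{lem:width}, $m=\Oh(d\log d)$ in (a), and $m=\Oh(d)$ in (b) and (c).

\begin{lemma}\label{lem:size}
Both whp and in expectation, $|S(A)|=\Oh(m(kr+c))$.
\end{lemma}
\begin{proof}
Let $X$ be the total score in one copy.
For a positive integer $t$, color its marks at random with $t$ colors.
The color classes are independent, and each is distributed as the original marks multiplied by $t$.
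By (F2) and (F3), $X$ is at most the minimum of $t$ independent variables distributed as $tX$.
Markov's inequality gives $\prob{X>4tm}\le4^{-t}$, and so $\E\,2^{X/(4m)}\le\sum_{t\ge0}2^{t+1}4^{-t}=4$.
If $Z$ is the sum of the total scores over the $r$ copies, then
\[
\E Z\le mr,\qquad\prob{Z>12mr}\le2^{-r}.
\]
Given the marks, the number of sampled rows is a sum of independent indicators with mean at most $cZ/r$.
It is thus $\Oh(cm)$ in expectation and, by the scalar Chernoff bound, whp.

To count the cores, use two colors in every copy.
By (F1) and (F2), each core row has a mark that is at most its score computed from the other color alone.
Given one color, the number of such marks of the other color, over all rows and copies, is Poisson.
Its mean is distributed as $(k/2)\cdot2Z=kZ$.
So the cores have total size $\Oh(kmr)$, in expectation and whp.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
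\emph{Exactness.}
Let $D=A\cup B$ and $D'=S(A)\cup B$.
By (F1) and (F2), a row of $A$ that is selected from $D$ is also selected from $A$.
Hence $S(D)\subseteq D'\subseteq D$.
Lemma~\ref{lem:core} gives $K(D')=K(D)$ in each copy, so the rows of $D'$ have the same scores in $D'$ as in $D$.
Thus $S(D')=S(D)\cap D'=S(D)$.

\emph{Size.}
If $\epsilon\ge1/d$, then $r=\Oh(\log d)$.
Otherwise $kr=\Oh(d\log d\log(1/\epsilon))=\Oh(c)$.
In both cases Lemma~\ref{lem:size} gives the three stated bounds.

\emph{Approximation.}
Assume again that $\bv{M}=\bv{I}$.
Call row $i$ \emph{bad} if $\bar\sigma_A(i)<\tau_i/16$.
A bad row has score below $\tau_i/8$ in more than half of the copies.
By Lemma~\ref{lem:over} and Hoeffding's inequality, this has probability at most $e^{-r/8}$.
By Markov's inequality, the leverage scores of the bad rows sum to at most $\eta=e^{-r/16}$, except with probability $d\eta$.
Condition on marks for which this holds.
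Some bad row is then sampled with probability at most $c\eta$.
For large $C$, both $d\eta$ and $c\eta$ are at most $d^{-\gamma-3}$, and $\eta\le\epsilon/2$.

Let $\bv{X}$ be the sum of $\bv{a}_i\bv{a}_i^\top/p_A(i)$ over the sampled rows that are not bad, plus the sum of $\bv{a}_i\bv{a}_i^\top$ over all bad rows.
Its expectation is $\bv{I}$.
Its random terms have norm at most $16/c$, and its deterministic terms can be split into pieces of at most that norm.
By Theorem~\ref{thm:chernoff}, $\norm{\bv{X}-\bv{I}}\le\epsilon/2$ whp.
If no bad row is sampled, then $\|\tilde{\bv{A}}^\top\tilde{\bv{A}}-\bv{X}\|_2\le\eta\le\epsilon/2$, which completes the proof.
\end{proof}

\section{The Lower Bound}

We hide a random sign in the degree of each of $\lfloor d/2\rfloor$ vertices.
Recovering all the signs requires log-odds of $\Omega(\log d)$ for most of them.
Exactness will imply that each stored edge supplies only $\Oh(\epsilon^2)$ of this on average.

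\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $d'=\lfloor d/2\rfloor$, $N=\lceil6\epsilon^{-2}\ln d\rceil$ and $\delta=4\epsilon$.
For each vertex $v\le d'$, let $U_v$ consist of $N$ edges from $v$ to vertices above $d'$, with distinct other ends if $N\le d/2$.
Put $U=\bigcup_vU_v$.
Draw independent uniform signs $s_v$.
Then include each edge $e\in U_v$ in $A$ independently with probability $p_e=(1+\delta s_v)/2$.

By Hoeffding's inequality, with probability at least $1-d^{-2}$ every $v\le d'$ has degree within $\epsilon N/2$ of $(1+\delta s_v)N/2$.
In that case, any $(1+\epsilon)$-spectral approximation satisfies $\|\tilde{\bv{A}}\bv{e}_v\|_2^2>N/2$ exactly when $s_v=1$.
So all the signs can be recovered from the seed and $S(A)$ with probability at least $1/2$.

Fix the seed.
For $T$ in the range of $S$, identity \eqref{eq:exact} gives $S(T)=T$.
Define
\[
J(T)=\{e\in U:S(T\cup\{e\})\ne T\},
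\]
which is disjoint from $T$. We claim that
\begin{equation}\label{eq:interval}
S(A)=T\quad\Longleftrightarrow\quad T\subseteq A\ \text{ and }\ A\cap J(T)=\emptyset.
\end{equation}
If $S(A)=T$, then $T\subseteq A$, and $S(T\cup\{e\})=S(A\cup\{e\})=T$ for every $e\in A$.
For the converse, add the edges of $A\setminus T$ to $T$ one at a time.
By \eqref{eq:exact}, the selection remains $T$ at each step.

By \eqref{eq:interval}, given the signs, $S(A)=T$ has probability $\prod_{e\in T}p_e\prod_{e\in J(T)}(1-p_e)$.
It follows that, given the seed and $T=S(A)$, the signs are independent, and the log-odds of $s_v=1$ are
\[
\lambda_v=\kappa\big(|T\cap U_v|-|J(T)\cap U_v|\big),\qquad\kappa=\ln\frac{1+\delta}{1-\delta}=\Oh(\epsilon).
\]
We estimate $\E\sum_vs_v\lambda_v$ in two ways, with the expectation also taken over the seed.

Call $e$ \emph{visible} if $e\in T\cup J(T)$.
This happens exactly when $S(A\cup\{e\})\ne S(A\setminus\{e\})$, as follows from \eqref{eq:exact} if $e\notin A$ and from \eqref{eq:interval} if $e\in A$.
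Given the seed and the signs, the visibility of $e$ is therefore independent of whether $e\in A$.
A visible edge of $U_v$ contributes $\kappa s_v$ to $s_v\lambda_v$ if it is in $A$, and $-\kappa s_v$ otherwise.
Its mean contribution is $\kappa\delta$.
Also, a visible edge lies in $T$ with probability $p_e\ge0.3$.
Writing $V$ for the number of visible edges, we get
\begin{equation}\label{eq:info}
\E\sum_vs_v\lambda_v=\kappa\delta\,\E V\le\Oh(\epsilon^2)\,\E|S(A)|.
\end{equation}

On the other hand, given the seed and $T$, we have $\E s_v=\tanh(\lambda_v/2)$, and any guess of all the signs is correct with probability at most
\[
\prod_v\frac1{1+e^{-|\lambda_v|}}\le\frac1{1+\sum_ve^{-|\lambda_v|}}.
\]
The right side lies in $[0,1]$ and has expectation at least $1/2$, so it is at least $1/4$ with probability at least $1/3$.
On that event $\sum_ve^{-|\lambda_v|}\le3$, so at least $d'/2$ vertices have $|\lambda_v|\ge\ln(d'/6)$.
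Hence
\[
\E\sum_vs_v\lambda_v=\E\sum_v|\lambda_v|\tanh(|\lambda_v|/2)=\Omega(d\log d).
\]
With \eqref{eq:info}, this gives $\E|S(A)|=\Omega(\epsilon^{-2}d\log d)$ for the random input $A$, and therefore for some fixed one.
\end{proof}

\section{Application to Streaming Sparsification}

An exact scheme becomes a streaming algorithm by applying $S$ after each arrival (see Figure~\ref{fig:stream}).
Distance scores are computed by shortest paths.
Width scores are values of linear programs.
To see that these are finite, let $\xi'$ be the $k$-th smallest mark of row $i$.
The first $k$ marks already force $|\bv{a}_i^\top\bv{x}|\le2\sqrt{\xi'}$ on $K(A)$, so only the marks up to $4\xi'$ matter, and there are $\Oh(k)$ of them in expectation.
We do not obtain the nearly linear running time of \cite{Pac,KPPS}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{5.8in}
$\tilde{\bv{A}}=\textsc{Exact-Sample}(\bv{a}_{i_1},\ldots,\bv{a}_{i_n};\epsilon)$, where the labels $i_1,\ldots,i_n$ may repeat.
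\begin{enumerate}
\item Draw the seed of a scheme from Theorem~\ref{thm:main}, and set $T:=\emptyset$.
\item For $t=1,\ldots,n$, set $T:=S(T\cup\{i_t\})$.
\item Return the rows $\bv{a}_i/\sqrt{p_T(i)}$ for those $i\in T$ with $\rho_i\le p_T(i)$.
\end{enumerate}
\end{minipage}}
\caption{Streaming with an exact scheme.}
\label{fig:stream}
\end{figure}

\begin{theorem}
Fix an input $A$ independently of the seed, assuming it is a graph if scheme (a) or (b) is used.
All streams whose set of rows is $A$, including those arranged with knowledge of the seed, make $\textsc{Exact-Sample}$ return the same matrix.
Whp this matrix is a $(1+\epsilon)$-spectral approximation of $\bv{A}$.
If the stream is also fixed independently of the seed and has length $d^{\Oh(1)}$, then whp $T$ satisfies the size bound of Theorem~\ref{thm:main} after every step.
\end{theorem}
\begin{proof}
By \eqref{eq:exact} and induction, $T=S(\{i_1,\ldots,i_t\})$ after step $t$.
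The first two claims follow from Theorem~\ref{thm:main} applied to $A$.
The last follows by applying it to each prefix and taking a union bound.
\end{proof}

\end{document}
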